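\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf Debiased Estimation of Continuous Treatment Effects in Panel Data without Instrument Relevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average derivatives in nonparametric panel models with two-way fixed effects. Wu, Sun and Xiao (2026) prove $\sqrt N$-normality for fixed $T$, assuming that a Riesz representer exists among functions of the instruments and is estimated fast enough. For predetermined regressors we remove both requirements and treat all $(N,T)$. If the marginal law of the regressors is stable over time, our estimator is within order $(NT)^{-1/2}+(NT^3)^{-1/4}$ of the infeasible sample average derivative, however persistent the regressors are. With heterogeneous marginal effects, this gives $\sqrt N$-normal inference whenever $N/T^3\to0$. We also find the rate under any given degree of instability. For contemporaneous effects, matching lower bounds show that the rates and thresholds cannot be improved. For fixed $T$ and uniformly relevant instruments, a second estimator is $\sqrt N$-normal with no sparsity, smoothness or rate condition on the representer.
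\end{abstract}

\section{Introduction}

The average derivative of a structural function is a standard summary of the effect of a continuous treatment. In panel data it is hard to estimate when the regressors respond to past outcomes. Any transformation that removes the individual effect then makes the regressors endogenous \citep{nickell}. The usual remedy is to use lagged regressors as instruments, and it breaks down when the regressors are persistent \citep{bb}.

\citet{wsx}, henceforth WSX, bring automatic debiased machine learning \citep{cns} to this problem. Their main theorem (Theorem~2) gives a $\sqrt N$-normal estimator in static and dynamic nonparametric models with two-way fixed effects. It holds for fixed $T$, and it assumes that the average derivative has a Riesz representer $\alpha_0$ that is a function of the instruments. The representer must be bounded and approximately sparse, and the instruments must satisfy eigenvalue conditions. The product of two nuisance errors must also be $o_p(N^{-1/2})$. WSX name joint asymptotics in $(N,T)$, and settings without credible instruments, as open directions.

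Other work relaxes some of these conditions. In cross sections, \citet{b22,b23} allow the structural function to be weakly identified, and \citet{bak} analyzes penalized GMM. All three assume that a representer exists. In long panels, the estimators of \citet{hk}, \citet{dj} and \citet{ablasso}, and the nonparametric estimator of \citet{lee}, are justified under weak dependence over time. \citet{lms} allow near unit roots, in linear models with autoregressive regressors and bounded $N/T$. We know of no result that determines how well the effect can be estimated when neither instrument relevance nor weak dependence of the regressors is assumed.

This paper answers that question and makes three contributions. First, we give an estimator and a finite-sample error bound that holds for all $N$ and $T$ (Theorem~\ref{th1}). It needs no Riesz representer among the instruments, no completeness or eigenvalue condition, and no mixing of the regressors. In their place we assume that each treatment has finite Fisher information given the past. When the marginal law of the regressors is stable, the error is of order
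\[
N^{-1/2}+(NT^3)^{-1/4}.
\]
Wald intervals are then valid as soon as $N/T^3\to0$, provided marginal effects differ across individuals (Theorem~\ref{th2}). With no stability at all, the condition becomes $N/T^2\to0$, and the bound covers every intermediate case.

Second, we prove a matching minimax lower bound for the contemporaneous effect (Theorem~\ref{th3}). It holds in a submodel with three coefficients and Gaussian martingale difference errors. The rate and the two thresholds are therefore sharp, and the nonparametric problem has the same rate as the parametric one.

Third, we return to fixed $T$, where the lower bound shows that $\sqrt N$-inference needs some relevance condition. Under one such condition we prove that the representer exists. We then obtain $\sqrt N$-normality without any further assumption on it (Theorem~\ref{th4}). This result covers Markov regressors, for which the Riesz condition stated by WSX fails.

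Our assumptions are not nested with those of WSX. We take the structural function to lie in a norm ball of a possibly infinite dictionary, whereas they allow any learner that meets their rate conditions. Completely endogenous covariates are allowed only in Theorem~\ref{th4}.

Section~\ref{sec2} describes the model and Section~\ref{sec3} the estimator. Section~\ref{sec4} states the upper bound, the limit theorem and the lower bound. Section~\ref{sec5} treats short panels, and Section~\ref{sec6} lists what remains open. All proofs are in the appendix.

\section{Framework Setup}\label{sec2}

For $i=1,\ldots,N$ and $t=1,\ldots,T$, let
\begin{equation}\label{model}
Y_{it}=\gamma_0(V_{it})+\mu_i+\lambda_t+\varepsilon_{it}.
\end{equation}
The vector $V_{it}$ collects current and lagged values of a scalar treatment $D_{it}$ and of covariates $X_{it}$, together with time-invariant covariates $C_i$. In the dynamic model it also contains lagged outcomes. Periods are numbered so that $V_{i1}$ is observed, and $\overline V_{it}=(V_{i1},\ldots,V_{it})$. We treat the $\lambda_t$ as constants and the individuals as i.i.d. The effect $\mu_i$ may depend on the regressors in any way.

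Fix a lag $s\ge0$ such that $D_{i,t-s}$ is a coordinate of $V_{it}$, and let a dot denote the derivative in that coordinate. The estimand of WSX is $\theta_{0t}(s)=\E[\dot\gamma_0(V_{it})]$. Suppose that $T\ge s+3$, and put
\[
m=\lfloor (T-s)/3\rfloor,\qquad M=\{m+s+1,\ldots,T-m\}.
\]
Then $|M|\ge m\ge T/(s+5)$. For weights $\pi_t\ge0$ that sum to one and vanish outside $M$, define
\[
\tau_i=\sum_{t\in M}\pi_t\dot\gamma_0(V_{it}),\qquad
\theta_\pi=\E[\tau_i]=\sum_{t\in M}\pi_t\theta_{0t}(s),\qquad
\overline\theta_\pi=\frac1N\sum_{i=1}^N\tau_i .
\]
The average $\overline\theta_\pi$ is what one would report if $\gamma_0$ were known. A point mass $\pi$ gives a period-specific effect. Equal weights on $M$ give an aggregated effect, with $\|\pi\|_2\asymp T^{-1/2}$. If the law of $V_{it}$ does not depend on $t$, then $\theta_\pi=\theta_{0t}(s)$ for every $t$ and every $\pi$.

Write $\Delta\xi_{it}=\xi_{it}-\xi_{i,t-s-1}$, and let $Z_{it}$ be the instruments dated $t-s-1$ or earlier. WSX assume that some $\alpha_0$ satisfies
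\begin{equation}\label{riesz}
\E[\dot h(V_{it},V_{i,t-s-1})]=\E[\alpha_0(Z_{it})h(V_{it},V_{i,t-s-1})]
\end{equation}
for all square-integrable $h$ for which the left side exists. This cannot hold if $Z_{it}$ and $V_{it}$ are independent given $V_{i,t-s-1}$, as happens for Markov regressors instrumented by their own lags. Indeed, functions of $V_{i,t-s-1}$ alone give $\E[\alpha_0\mid V_{i,t-s-1}]=0$. The right side of \eqref{riesz} then vanishes for every $h$, while the left side is positive for $h=\arctan D_{i,t-s}$.

The proof in WSX uses \eqref{riesz} only for constants and for differences $h=\Delta\gamma$. That weaker condition still fails if some $\gamma(V_{it})$ with a nonzero average derivative is a martingale given the instruments. If $\gamma(V_{it})$ is close to such a martingale, $\alpha_0$ must be large. Theorems~\ref{th1} and~\ref{th2} allow both cases.

\section{Estimation}\label{sec3}

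\subsection{Overview}

Fix $r\in[2,\infty)$ and let $\bar r=r/(r-1)$. Let $d(v)\in\ell_r$ be a finite or infinite dictionary, differentiable in $D_{i,t-s}$ as a map into $\ell_r$. We suppose that $\gamma_0=\beta_0'd$, and write $d_{it}=d(V_{it})$ and $\dot d_{it}=\dot d(V_{it})$.

We remove the time effects by pairing individuals. Let $N=2n$, discarding one individual if necessary. For any variable $\xi$ and $j=1,\ldots,n$, define
\[
\xi^*_{jt}=\tfrac12(\xi_{2j-1,t}-\xi_{2j,t}),\qquad
\xi^+_{jt}=\tfrac12(\xi_{2j-1,t}+\xi_{2j,t}).
\]
Let $\xi^*_{j,\pre}$ and $\xi^*_{j,\post}$ be the means of $\xi^*_{jt}$ over the first and the last $m$ periods. For $t\le m$, let $\nabla\xi^*_{jt}=\xi^*_{jt}-\xi^*_{j,t+T-m}$.

Given weights $w_{jt}$, consider
\begin{equation}\label{thw}
\widehat\theta^w=\frac1n\sum_{j=1}^n\sum_{t\in M}w_{jt}(Y^*_{jt}-Y^*_{j,\pre}).
\end{equation}
Both fixed effects cancel. Define
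\[
\psi_{jt}=d^*_{jt}-d^*_{j,\pre},\qquad H_j=\sum_{t\in M}w_{jt},\qquad
x^w=\sum_{j=1}^n\sum_{t\in M}(\pi_t\dot d^+_{jt}-w_{jt}\psi_{jt}).
\]
Substituting \eqref{model} into \eqref{thw} gives the identity
\begin{equation}\label{dec}
\widehat\theta^w-\overline\theta_\pi
=-\frac{\beta_0'x^w}{n}+\frac1n\sum_{j,t}w_{jt}\varepsilon^*_{jt}-\frac1n\sum_jH_j\varepsilon^*_{j,\pre}.
\end{equation}
The three terms are imbalance, noise and feedback bias.

We choose the weights one at a time, so as to keep the imbalance, the sums $H_j$ and the weights small. No weight uses later regressors of its own pair, so the noise has mean zero. If the weights were built from the conditional score of the treatment, the imbalance and the sums would be martingales. At each step the greedy choice does at least as well as that infeasible choice. Hence the score must exist, but it is never estimated. Balancing weights for linear functionals are studied by \citet{aiw} and \citet{hw}, and sequentially chosen debiasing weights by \citet{dmst}. The comparison argument is in the style of \citet{blackwell}.

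With equal $\pi_t$, the feedback bias is $O_p(1/T)$. To reduce it, we estimate $\varepsilon^*_{j,\pre}-\varepsilon^*_{j,\post}$ by residuals. This requires an estimate of the long differences of $\gamma_0$ only. If two random variables $h_1$ and $h_2$ have the same second moment, then
\begin{equation}\label{energy}
\E[h_1(h_1-h_2)]=\tfrac12\E(h_1-h_2)^2.
\end{equation}
Thus the moments of \citet{ah}, taken in long differences as in \citet{hhk}, control exactly the error that matters, however weak the instruments are. Identity \eqref{energy} is familiar from temporal-difference learning, where \citet{lo} use it to obtain bounds in a Dirichlet seminorm. We solve the moment conditions with the $p$-norm update of online learning \citep{gentile}.

\subsection{Estimation Algorithm}

For $x\in\ell_r$, let $J(x)_k=\|x\|_r^{2-r}|x_k|^{r-1}\mathrm{sign}(x_k)$, with $J(0)=0$. Then $\|J(x)\|_{\bar r}=\|x\|_r$, and $J(x)=x$ when $r=2$. The algorithm uses two constants from Section~\ref{sec4}: a bound $\kappa$ on the dictionary and a bound $\delta$ on the growth of variances. Put $K=\kappa\sqrt{r-1}$.

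\begin{algorithm}[Debiased estimator of $\theta_\pi$]\label{ag1}\
\begin{enumerate}[leftmargin=0.6cm]
\item Split $M$ into residue classes modulo $s+1$, and process each class separately, starting from $x=0$. For $j=1,\ldots,n$, set $H=0$ and go through the periods $t$ of the class in increasing order. At $(j,t)$, let
\[
w_{jt}=\mathop{\arg\min}_{w\in\mathbb R}\Big\{\|x+\pi_t\dot d^+_{jt}-w\psi_{jt}\|_r^2+K^2(H+w)^2+K^2w^2\Big\}.
\]
Then replace $x$ by $x+\pi_t\dot d^+_{jt}-w_{jt}\psi_{jt}$, and $H$ by $H+w_{jt}$.
\item Compute $\widehat\theta^w$ from \eqref{thw}. If $\delta>1/T$, return $\widehat\theta_\pi=\widehat\theta^w$.
\item Otherwise, let $c=[4K^2\max\{1,\sqrt{n/m},n\delta\}]^{-1}$ and
\[
G_j(\beta)=\frac1m\sum_{t\le m}d^*_{jt}\,(\nabla Y^*_{jt}-\beta'\nabla d^*_{jt}).
\]
Starting from $z_0=\widehat\beta_0=0$, set $z_j=z_{j-1}+cG_j(\widehat\beta_{j-1})$ and $\widehat\beta_j=J(z_j)$. Return
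\[
\widehat\theta_\pi=\widehat\theta^w+\frac1{nm}\sum_{j=1}^nH_j\sum_{t\le m}(\nabla Y^*_{jt}-\widehat\beta_{j-1}'\nabla d^*_{jt}).
\]
\end{enumerate}
\end{algorithm}

Each minimization in step 1 is scalar and strictly convex. For $r=2$, the solution is
$w_{jt}=\{\psi_{jt}'(x+\pi_t\dot d^+_{jt})-K^2H\}/(\|\psi_{jt}\|_2^2+2K^2)$.

\section{Asymptotic Theory}\label{sec4}

We begin with the conditions for the finite-sample bound.

\begin{assumption}\label{a1}
For some integer $l\ge1$ and all $t$,
\[
\E[\varepsilon_{it}\mid\overline V_{it},(\varepsilon_{iu})_{u\le t-l}]=0
\quad\text{and}\quad
l\,\E[\varepsilon_{it}^2\mid\overline V_{it}]\le\sigma^2 .
\]
\end{assumption}
\noindent The regressors are thus predetermined, and the feedback from past errors is left unspecified. In the dynamic model of WSX with predetermined covariates, the first condition holds with $l=1$. For fixed $T$, the choice $l=T$ allows arbitrary serial correlation.

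\begin{assumption}\label{a2}
$\gamma_0=\beta_0'd$ with $\|\beta_0\|_{\bar r}\le R$. For all $t$, $\E\|d_{it}\|_r^2\le\kappa^2$ and $\E\|\dot d_{it}\|_r^2\le\kappa^2$. For all $t\le m$ and $h\in\ell_{\bar r}$,
\[
\E\big[\|d^*_{jt}\|_r^2(h'\nabla d^*_{jt})^2\big]\le\kappa^2\,\E(h'\nabla d^*_{jt})^2 .
\]
\end{assumption}
\noindent The moment conditions are automatic if $\|d\|_r$ and $\|\dot d\|_r$ are bounded by $\kappa$. One example is a dictionary of $q$ functions that are bounded by $C_d$ and have derivatives bounded by $C_m$, as in Assumption~3 of WSX. We may then take $r=\max(2,\ln q)$, $\kappa=e\max(C_d,C_m)$ and $R=\|\beta_0\|_1$, so $q$ may far exceed $NT$. Another is $r=2$, with $d$ the feature map of a reproducing kernel Hilbert space. This covers the Sobolev spaces on $\mathbb R^{\dim V}$ of order greater than $1+\dim V/2$.

\begin{assumption}\label{a3}
There is $\mathcal I\ge1$ such that, for each $t\in M$, some function $S_{it}$ of the variables of individual $i$ satisfies
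\[
\E[S_{it}\mid\overline V_{i,t-s-1}]=0,\qquad
\E[S_{it}d_{it}\mid\overline V_{i,t-s-1}]=\E[\dot d_{it}\mid\overline V_{i,t-s-1}],
\]
together with $\E S_{it}^2\le\mathcal I$ and $\E[S_{it}^2\|d_{iu}\|_r^2]\le\kappa^2\mathcal I$ for all $u\le t$.
\end{assumption}
\noindent Suppose that $D_{i,t-s}$ has an absolutely continuous density $f$ on $\mathbb R$, given $\overline V_{i,t-s-1}$ and the other coordinates of $V_{it}$. For a bounded dictionary, integration by parts \citep{stoker} shows that $S_{it}=-\dot f/f$ works whenever the expected Fisher information is at most $\mathcal I$. This score may depend on the whole history in an arbitrary way, and it may change with $t$. The assumption asks for unpredictable variation in the treatment. It does not ask the lags to predict anything.

\begin{assumption}\label{a4}
For some $\delta\in[0,1]$ and all $h\in\ell_{\bar r}$,
\[
\frac1m\sum_{t>T-m}\Var(h'd_{it})-\frac1m\sum_{t\le m}\Var(h'd_{it})\le\delta\kappa^2\|h\|_{\bar r}^2 .
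\]
\end{assumption}
\noindent Under Assumption~\ref{a2}, this always holds with $\delta=1$. It holds with $\delta=0$ if the marginal law of $V_{it}$ does not depend on $t$. It restricts neither the dependence of the regressors over time nor their joint law with $\mu_i$, so it does not imply the initial condition of \citet{bb}. The main simulation design of WSX satisfies Assumptions~\ref{a1}--\ref{a4} with a polynomial dictionary and $\mathcal I=1$, and with $\delta=0$ once its first two periods are dropped.

Define
\[
\eta=N^{-1/2}+(NT)^{-1/4}+\min(\delta,1/T)^{1/2},\qquad
L=1+\sqrt{(r-1)\mathcal I}\,(\kappa R+\sigma).
\]

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a4}, for every even $N$, every $T\ge s+3$ and every $\pi$,
\[
\E\big|\widehat\theta_\pi-\overline\theta_\pi\big|\le C_s\,L\,\|\pi\|_2\,\eta,
\]
where $C_s$ depends only on $s$. Consequently $\E|\widehat\theta_\pi-\theta_\pi|\le\kappa RN^{-1/2}+C_sL\|\pi\|_2\eta$.
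\end{theorem}

For equal weights,
\begin{equation}\label{rate}
\|\pi\|_2\,\eta\asymp\frac1{\sqrt{NT}}+\frac1{(NT^3)^{1/4}}+\min\Big(\sqrt{\frac\delta T},\frac1T\Big).
\end{equation}
The bound is informative even for fixed $T$. If $\delta=0$, the effect is identified and can be estimated at rate $N^{-1/4}$ with no relevance condition.

For the limit theorem we consider a sequence of models indexed by $N$. Everything except $s$ and the following constant may change along the sequence.

\begin{assumption}\label{a5}
For a constant $C_\tau$, $\E\tau_i^4\le C_\tau$ and $\Psi=\Var(\tau_i)\ge1/C_\tau$.
\end{assumption}
\noindent The second condition says that average marginal effects differ across individuals. If instead $\Psi\to0$, then under \eqref{cond} below the estimator converges faster than $N^{-1/2}$.

To estimate $\Psi$, run step 1 of Algorithm~\ref{ag1} on pair $j$ alone and compute \eqref{thw} with $n=1$. Let $\widehat\tau_j$ be the result, clipped to the interval $[-\|\pi\|_2^{-1/2},\|\pi\|_2^{-1/2}]$. Set
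\[
\widehat\Psi=\frac2n\sum_{j=1}^n\Big(\widehat\tau_j-\frac1n\sum_{k=1}^n\widehat\tau_k\Big)^2 .
\]

\begin{theorem}\label{th2}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold and that, as $N\to\infty$,
\begin{equation}\label{cond}
\sqrt N\,L\|\pi\|_2\,\eta\to0,\qquad L^2\|\pi\|_2\to0 .
\end{equation}
Then $\sqrt N(\widehat\theta_\pi-\overline\theta_\pi)\pto0$, $\widehat\Psi-\Psi\pto0$, and
\[
\sqrt{N/\widehat\Psi}\;(\widehat\theta_\pi-\theta_\pi)\dto N(0,1).
\]
For bounded $L$ and equal weights, \eqref{cond} is equivalent to $N/T^3\to0$ when $\delta=0$, and to $N/T^2\to0$ when $\delta=1$.
\end{theorem}

There is no upper limit on the growth of $T$, and neither set of fixed effects leaves an asymptotic bias. The variance is that of the infeasible average $\overline\theta_\pi$. In particular, it does not contain the term $\alpha_0\Delta\varepsilon$ of WSX, which grows as the instruments weaken.

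The next theorem shows that each term of the rate is needed. Take $s=0$, $r=2$, $V_{it}=(D_{it},X_{1it},X_{2it},C_i)$ and
\[
d(V_{it})=(X_{1it},\ X_{2it}D_{it},\ C_iD_{it})'.
\]
Let $\mathcal P_\delta$ be the set of models \eqref{model} that satisfy Assumptions~\ref{a1}--\ref{a5} with this dictionary, with $l=\sigma=\mathcal I=1$, $R=2$ and $C_\tau=10$, and with a sufficiently large absolute constant $\kappa$. We also require $\varepsilon_{it}$ to be Gaussian and independent of $(\overline Y_{i,t-1},\overline V_{it},\mu_i)$.

\begin{theorem}\label{th3}
There is an absolute constant $c_0>0$ such that, for all $N$, $T\ge3$, $\delta\in[0,1]$ and $\pi$, every estimator $\widetilde\theta$ satisfies
\begin{gather*}
\sup_{\mathcal P_\delta}\rP\big(|\widetilde\theta-\overline\theta_\pi|\ge c_0\|\pi\|_2\eta\big)\ge\tfrac38,\\
\sup_{\mathcal P_\delta}\rP\big(|\widetilde\theta-\theta_\pi|\ge c_0(N^{-1/2}+\|\pi\|_2\eta)\big)\ge\tfrac38 .
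\end{gather*}
For $\delta=0$ and equal weights, the suprema may be restricted to strictly stationary regressors.
\end{theorem}

With stationary regressors, an estimator can therefore be uniformly $\sqrt N$-equivalent to $\overline\theta_\pi$ if and only if $N/T^3\to0$. If $N/T^3\to\infty$, no estimator of $\theta_{0t}(0)$ is uniformly $\sqrt N$-consistent. By \eqref{rate}, the rate $\sqrt{NT}$ is attainable for $\overline\theta_\pi$ if and only if $N=O(T)$.

Two related phenomena are known. Quartic-root rates occur at the unit root of a short panel autoregression \citep{bk}, and moment conditions based on timing can have a second solution \citep{afkls}. Theorem~\ref{th3} concerns the full distribution of the data, applies to all estimators, and gives the dependence on $T$.

\section{Short Panels with Relevant Instruments}\label{sec5}

We now fix $T$, a period $t\ge s+2$ and the distribution of the data, as WSX do. Assumptions~\ref{a1}--\ref{a5} are not imposed, and $Z_{it}$ may contain external instruments. Take $r=2$, let $b(Z_{it})\in\ell_2$ be a dictionary of instruments, and define the seminorm
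\[
\|h\|_P^2=\Var(h'b(Z_{it}))+\Var(h'\Delta d_{it}),\qquad h\in\ell_2 .
\]

\begin{assumption}\label{a6}\
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item $\E[\Delta\varepsilon_{it}\mid Z_{it}]=0$ and $\E[(\Delta\varepsilon_{it})^2\mid Z_{it}]\le\sigma^2$.
\item $\gamma_0=\beta_0'd$ with $\beta_0\in\ell_2$, and $\|b\|_2$, $\|d\|_2$ and $\|\dot d\|_2$ are bounded by $\kappa$.
\item Given $V_{i,t-s-1}$ and the other coordinates of $V_{it}$, the law of $D_{i,t-s}$ has no atoms. Moreover, $(\E[h'\dot d_{it}])^2\le\mathcal I\,\Var(h'\Delta d_{it})$ for all $h$.
\item For some $\varrho>0$ and all $h$, $\Cov(h'b(Z_{it}),h'\Delta d_{it})\ge\varrho\|h\|_P^2$.
\end{enumerate}
\end{assumption}
\noindent The inequality in (iii) follows from \eqref{riesz}, and also from finite Fisher information. Part (iv) is the relevance condition, and it makes the problem well posed in mean square.

For predetermined regressors, the natural choice is $b(Z_{it})=-d(V_{i,t-s-1})$. Suppose that $V_{it}$ and $V_{i,t-s-1}$ have the same law, and that the correlation between $h'd_{it}$ and $h'd_{i,t-s-1}$ never exceeds $1-g$. Then (iv) holds with $\varrho=g/5$. For example, if $s=0$ and $V_{it}=D_{it}$ is a stationary Gaussian AR(1) process, (iv) holds for every dictionary although \eqref{riesz} fails. Well-posedness is possible because the same function enters both periods, so that the differenced model is an integral equation of the second kind. This observation appears in \citet{sulu}.

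\begin{algorithm}[Estimator of $\theta_{0t}(s)$ for fixed $T$]\label{ag2}\
\begin{enumerate}[leftmargin=0.6cm]
\item Fix $B\ge2$ and $0<c\le\varrho/(16\kappa^2)$. Form $n=\lfloor N/B\rfloor$ groups of $B$ individuals. In group $j$, let $f_j$ be the mean of $\dot d_{it}$, and let $\widehat\Cov_j$ be the sample covariance with divisor $B-1$.
\item Starting from $\widehat\beta_0=0$, set
\[
\widehat\beta_j=\widehat\beta_{j-1}+c\,\widehat\Cov_j\big(b(Z_{it}),\ \Delta Y_{it}-\widehat\beta_{j-1}'\Delta d_{it}\big),
\qquad
\widehat\theta_{0t}(s)=\frac1n\sum_{j=1}^nf_j'\widehat\beta_{j-1}.
\]
\item Let $G=\lfloor\sqrt n\rfloor$. Repeat step 2 on $G$ disjoint sets of $G$ groups to obtain $\widehat\theta^{(1)},\ldots,\widehat\theta^{(G)}$. Set $\widehat\Psi_{c,B}=B\sum_{g\le G}\{\widehat\theta^{(g)}-\widehat\theta_{0t}(s)\}^2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th4}
Under Assumption~\ref{a6}, the $L_2$-closure of $\{h'b(Z_{it})-\E[h'b(Z_{it})]:h\in\ell_2\}$ contains a unique $\alpha_0$ with $\E[\alpha_0(Z_{it})\Delta d_{it}]=\E[\dot d_{it}]$. For some $\Psi_{c,B}<\infty$,
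\[
\sqrt N\big(\widehat\theta_{0t}(s)-\theta_{0t}(s)\big)\dto N(0,\Psi_{c,B}),\qquad \widehat\Psi_{c,B}\pto\Psi_{c,B}.
\]
Moreover,
\[
\lim_{c\to0}\Psi_{c,B}=\Var\big(\dot\gamma_0(V_{it})+\alpha_0(Z_{it})\Delta\varepsilon_{it}\big)
+\frac{\E[\alpha_0^2]\,\E[(\Delta\varepsilon_{it})^2]}{B-1}.
\]
\end{theorem}

The first term of the limit is the variance formula of WSX, evaluated at this $\alpha_0$. It is approached by taking $B$ large and $c$ small. The representer may be unbounded, and the dictionary may approximate it arbitrarily slowly. Step 2 is averaged stochastic approximation with a constant step. Central limit theorems for such recursions are known in finite dimension \citep{mou}, and \citet{bkb} obtain convergence rates for temporal-difference learning in kernel spaces. Here the mean operator is compact and need not have a bounded inverse on $\ell_2$, so the finite-dimensional theory does not apply.

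\section{Conclusion}\label{sec6}

With predetermined regressors, a moderately long panel can replace the Riesz and product-rate conditions of debiased machine learning. For contemporaneous effects, $\sqrt N$-estimation needs $T$ of order at least $N^{1/3}$ under stable marginal laws, and at least $N^{1/2}$ in general. In short panels with uniformly relevant instruments, no regularity of the representer is needed.

Three questions remain open. Our lower bound does not cover lagged effects. Algorithm~\ref{ag1} takes $\delta$ as given and does not adapt to it. Finally, we do not know the joint $(N,T)$ rate when some covariates are completely endogenous and their first stage is ill posed.

\begin{appendices}
\section{Proofs}

\subsection{Proof of Theorem \ref{th1}}

In this subsection $\|\cdot\|=\|\cdot\|_r$. For $r\ge2$ and $x,y\in\ell_r$,
\begin{equation}\label{smooth}
\|x+y\|^2\le\|x\|^2+2J(x)'y+(r-1)\|y\|^2 .
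\end{equation}
This is proved for finite vectors in \citet{dgvw} and extends to $\ell_r$ by truncation. Let $\mathcal F_{jt}$ be the $\sigma$-field generated by all variables of pairs $1,\ldots,j-1$ and by the regressors of pair $j$ up to period $t$. The weight $w_{jt}$ is $\mathcal F_{jt}$-measurable.

\begin{lemma}\label{l1}
If each $u_{jt}\in\ell_r$ is square-integrable and $\mathcal F_{jt}$-measurable, then $\sum_{j,t}u_{jt}\varepsilon^*_{jt}$ has mean zero and
\[
\E\Big\|\sum_{j,t}u_{jt}\varepsilon^*_{jt}\Big\|^2\le(r-1)\sigma^2\sum_{j,t}\E\|u_{jt}\|^2 .
\]
For scalar $u_{jt}$, the factor $r-1$ may be omitted.
\end{lemma}
\begin{proof}
By convexity and symmetry, it suffices to replace $\varepsilon^*_{jt}$ by $\varepsilon_{it}$ with $i=2j-1$. Restrict $t$ to one residue class modulo $l$, and order the terms lexicographically in $(j,t)$. Condition on $\overline V_{it}$, on $(\varepsilon_{iu})_{u\le t-l}$ and on all other individuals. This fixes $u_{jt}$ and all earlier terms, and $\varepsilon_{it}$ has conditional mean zero. Applying \eqref{smooth} term by term bounds the second moment of the sum over the class by $(r-1)(\sigma^2/l)\sum\E\|u_{jt}\|^2$. The Cauchy--Schwarz inequality over the $l$ classes gives the claim. For scalars, use \eqref{smooth} with $r=2$.
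\end{proof}

\begin{lemma}\label{l2}
With $\Gamma^2=29(s+1)\mathcal I\|\pi\|_2^2$,
\[
K^{-2}\E\|x^w\|^2+\sum_j\E H_j^2+\sum_{j,t}\E w_{jt}^2\le n\Gamma^2 .
\]
\end{lemma}
\begin{proof}
Fix a residue class in step 1, and let
\[
\Lambda=\|x\|^2+K^2\sum H^2+K^2\sum w^2 .
\]
The first sum contains the final $H$ of each completed pair and the current $H$. The second contains the weights chosen so far. At step $(j,t)$, the weight $w_{jt}$ minimizes the new value of $\Lambda$.

Periods in the class are at least $s+1$ apart, and $t-s-1\ge m$. Hence the current $x$ and $H$, as well as $d^*_{j,\pre}$, are measurable with respect to $\mathcal G=\mathcal F_{j,t-s-1}$. Define
\[
w^\circ=\pi_t(S_{2j-1,t}-S_{2j,t}),\qquad y=\pi_t\dot d^+_{jt}-w^\circ\psi_{jt}.
\]
By Assumption~\ref{a3} and the independence of the two individuals, $\E[w^\circ\mid\mathcal G]=0$ and $\E[w^\circ d^*_{jt}\mid\mathcal G]=\pi_t\E[\dot d^+_{jt}\mid\mathcal G]$. Therefore $\E[y\mid\mathcal G]=0$. We also have $\E(w^\circ)^2\le2\mathcal I\pi_t^2$.

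The vector $\psi_{jt}$ is a linear combination of vectors $d_{iu}$ with $u\le t$, and the absolute values of its coefficients sum to $2$. Minkowski's inequality gives
\[
(\E\|y\|^2)^{1/2}\le\pi_t(\kappa+4\kappa\sqrt{\mathcal I})\le5\kappa\sqrt{\mathcal I}\,\pi_t .
\]
Compare $w_{jt}$ with $w^\circ$ and use \eqref{smooth}. The increase in $\Lambda$ is at most
\[
2J(x)'y+2K^2Hw^\circ+(r-1)\|y\|^2+2K^2(w^\circ)^2 .
\]
By induction $\E\Lambda<\infty$ before the step, so the first two terms are integrable and have mean zero. The expected increase is thus at most $29K^2\mathcal I\pi_t^2$. Sum this over all steps and classes. Finally, $x^w$ and $H_j$ are sums of the final values of $x$ and $H$ over at most $s+1$ classes, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

Let $h_j=\widehat\beta_j-\beta_0$. For nonrandom $h$, put $\mathcal E(h)=m^{-1}\sum_{t\le m}\E(h'\nabla d^*_{jt})^2$.

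\begin{lemma}\label{l3}
$\displaystyle\frac1n\sum_{j=1}^n\E\,\mathcal E(h_{j-1})\le80(r-1)(\kappa R+\sigma)^2\max\{n^{-1},(nm)^{-1/2},\delta\}$.
\end{lemma}
\begin{proof}
For nonrandom $h$,
\[
G_j(\beta_0+h)=-\frac1m\sum_{t\le m}d^*_{jt}\,(h'\nabla d^*_{jt})+\frac1m\sum_{t\le m}d^*_{jt}\nabla\varepsilon^*_{jt}.
\]
The second term involves errors from $2m$ distinct periods. By Lemma~\ref{l1}, it has mean zero and second moment at most $2K^2\sigma^2/m$. By Jensen's inequality and Assumption~\ref{a2}, the first term has second moment at most $\kappa^2\mathcal E(h)$. Hence
\begin{equation}\label{g2}
\E\|G_j(\beta_0+h)\|^2\le2\kappa^2\mathcal E(h)+4K^2\sigma^2/m .
\end{equation}
Next, apply $2a(a-b)=(a-b)^2+a^2-b^2$ with $a=h'd^*_{jt}$ and $b=h'd^*_{j,t+T-m}$. Since $\E(h'd^*_{jt})^2=\Var(h'd_{it})/2$, Assumption~\ref{a4} gives
\begin{equation}\label{g1}
\E[h'G_j(\beta_0+h)]\le-\tfrac12\mathcal E(h)+\tfrac14\delta\kappa^2\|h\|_{\bar r}^2 .
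\end{equation}

Let $\Lambda_j=\|z_j\|^2-2\beta_0'z_j+5R^2$. Then $\Lambda_j\ge(\|z_j\|-R)^2+4R^2$, and so
\[
\|h_j\|_{\bar r}^2\le(\|z_j\|+R)^2\le2\Lambda_j .
\]
By \eqref{smooth},
\[
\Lambda_j\le\Lambda_{j-1}+2c\,h_{j-1}'G_j(\widehat\beta_{j-1})+c^2(r-1)\|G_j(\widehat\beta_{j-1})\|^2 .
\]
Pair $j$ is independent of $h_{j-1}$, and $cK^2\le1/4$. Thus \eqref{g2} and \eqref{g1} yield
\[
\E\Lambda_j\le(1+c\delta\kappa^2)\E\Lambda_{j-1}-\frac c2\E\,\mathcal E(h_{j-1})+\frac{4c^2(r-1)K^2\sigma^2}{m}.
\]
Since $c\delta\kappa^2\le1/(4n)$, the factor $(1+c\delta\kappa^2)^{-j}$ lies in $[1/2,1]$ for $j\le n$. Multiply by this factor, sum over $j$, and use $\Lambda_0=5R^2$ and $\Lambda_n\ge0$. We obtain
\[
\frac1n\sum_{j=1}^n\E\,\mathcal E(h_{j-1})\le\frac{20R^2}{cn}+\frac{16c(r-1)K^2\sigma^2}{m}.
\]
Substituting the value of $c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
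By Lemmas~\ref{l1} and~\ref{l2}, the first two terms of \eqref{dec} have expected absolute values at most $KR\Gamma/\sqrt n$ and $\sigma\Gamma/\sqrt n$. Lemma~\ref{l1} also gives $\E(\varepsilon^*_{j,\pre})^2\le\sigma^2/m$. Applying the Cauchy--Schwarz inequality to the third term, we get
\begin{equation}\label{bw}
\E|\widehat\theta^w-\overline\theta_\pi|\le\Gamma\Big(\frac{KR+\sigma}{\sqrt n}+\frac\sigma{\sqrt m}\Big).
\end{equation}
Since $m\ge T/(s+5)$, this proves the first claim when $\delta>1/T$.

If $\delta\le1/T$, adding the correction of step 3 to \eqref{dec} gives
\[
\widehat\theta_\pi-\overline\theta_\pi
=-\frac{\beta_0'x^w}n+\frac1n\sum_{j,t}w_{jt}\varepsilon^*_{jt}
-\frac1n\sum_jH_j\varepsilon^*_{j,\post}
-\frac1n\sum_jH_j\,h_{j-1}'(d^*_{j,\pre}-d^*_{j,\post}).
\]
The first two terms are as before. Because $H_j$ is $\mathcal F_{j,T-m}$-measurable, Lemma~\ref{l1} bounds the expected absolute value of the third by $\sigma\Gamma/\sqrt{nm}$. By independence and Jensen's inequality,
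\[
\E\{h_{j-1}'(d^*_{j,\pre}-d^*_{j,\post})\}^2\le\E\,\mathcal E(h_{j-1}).
\]
The fourth term therefore has expected absolute value at most $\Gamma\{n^{-1}\sum_j\E\,\mathcal E(h_{j-1})\}^{1/2}$. Lemma~\ref{l3} now gives the first claim. The second follows from $\E\tau_i^2\le\kappa^2R^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
Theorem~\ref{th1} and \eqref{cond} give $\sqrt N(\widehat\theta_\pi-\overline\theta_\pi)\pto0$. By Assumption~\ref{a5} and Lyapunov's theorem, $\sqrt{N/\Psi}\,(\overline\theta_\pi-\theta_\pi)\dto N(0,1)$.

Let $\chi$ denote clipping at $\pm\|\pi\|_2^{-1/2}$, and let $\tau_j^+=(\tau_{2j-1}+\tau_{2j})/2$. We have $\{\chi(a)-\chi(b)\}^2\le2\|\pi\|_2^{-1/2}|a-b|$. Hence \eqref{bw} with $n=1$ gives
\[
\E\{\widehat\tau_j-\chi(\tau_j^+)\}^2=O(L\|\pi\|_2^{1/2})\to0 .
\]
Also $\E\{\chi(\tau^+_j)-\tau^+_j\}^2\le\|\pi\|_2C_\tau\to0$. Thus $n^{-1}\sum_j(\widehat\tau_j-\tau^+_j)^2\pto0$, and the sample standard deviations of $\widehat\tau_j$ and $\tau^+_j$ differ by $o_p(1)$. The $\tau_j^+$ are i.i.d., with variance $\Psi/2$ and bounded fourth moment. It follows that $\widehat\Psi-\Psi\pto0$, and Slutsky's theorem gives the normal limit.

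For bounded $L$, the first condition in \eqref{cond} implies the second, because $\eta\ge N^{-1/2}$. The last statement then follows from \eqref{rate}.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

We omit the index $i$ and set $\lambda_t=0$. Let $X_1,D_1,\ldots,D_T,e_1,\ldots,e_T$ be independent standard normal variables, and let $C\sim N(\nu,1)$ be independent of them, with $|\nu|\le1$. Given constants $a_t$ with $\omega=\sum_ta_t^2\le1$, define
\[
Q_t=X_t+a_tD_t,\qquad X_{t+1}=\varphi_tQ_t,\qquad V_t=(D_t,X_t,a_t,C).
\]
Then $d(V_t)=(X_t,a_tD_t,CD_t)'$. We use two designs. The \emph{random walk design} has $\varphi_t=1$. The \emph{stable design} has $\varphi_t=(1+a_t^2)^{-1/2}$, so that every $X_t$ is standard normal.

\begin{lemma}\label{l4}
Let $\omega\le1/(8T)$. For each sign $\varsigma=\pm1$, there is a model with $\beta_0=(\varsigma,\varsigma,1)'$ in which $\varepsilon_t$ is centered Gaussian, has variance at most one, and is independent of $(\overline Y_{t-1},\overline V_t,\mu)$. In the random walk design, the two models give the same law to $(\overline Y_T,\overline V_T)$. In the stable design, the Kullback--Leibler divergence between the two laws is at most $T\omega^2$.
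\end{lemma}
\begin{proof}
The continuous map $p\mapsto(\sum_{u\ge t}p_u^2+\sum_{u>t}a_u^2)_{t\le T}$ sends $[0,1/(4T)]^T$ into itself, because $1/(16T)+1/(8T)\le1/(4T)$. By Brouwer's theorem it has a fixed point $p$. Define
\begin{gather*}
\mu=\sum_{u=1}^Tp_ue_u-\varsigma\Big(X_1+\sum_{u=1}^Ta_uD_u\Big),\\
\xi_t=\sum_{u\ge t}p_ue_u-\varsigma\sum_{u>t}a_uD_u,\qquad \varepsilon_t=e_t-\xi_t .
\end{gather*}
Substitution into \eqref{model} gives
\begin{equation}\label{obs}
Y_t-CD_t=e_t+\sum_{u<t}p_ue_u+\varsigma U_t,
\end{equation}
where
\[
U_t=Q_t-X_1-\sum_{u\le t}a_uD_u=-\sum_{u<t}(1-\varphi_u)Q_u .
\]

Let $\mathcal A_t=\sigma(C,X_1,D_1,\ldots,D_t,e_1,\ldots,e_{t-1})$. The variables $\overline V_t$, $\overline Y_{t-1}$ and $\mu-\xi_t$ are $\mathcal A_t$-measurable. The Gaussian vector $(\varepsilon_t,\xi_t)$ is independent of $\mathcal A_t$. The fixed point equation says that $\Var(\xi_t)=p_t=\Cov(e_t,\xi_t)$. Hence $\Cov(\varepsilon_t,\xi_t)=0$ and $\Var(\varepsilon_t)=1-p_t$. It follows that $\varepsilon_t$ is independent of $(\mathcal A_t,\xi_t)$, and therefore of $(\overline Y_{t-1},\overline V_t,\mu)$.

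Let $F$ be the lower triangular matrix with $(Fe)_t=e_t+\sum_{u<t}p_ue_u$. The law of $\overline V_T$ does not depend on $\varsigma$. Given $\overline V_T$, the vector in \eqref{obs} is $N(\varsigma U,FF')$. In the random walk design $U=0$, so the two laws agree. In the stable design,
\[
(\E U_t^2)^{1/2}\le\sum_u\big(\sqrt{1+a_u^2}-1\big)\le\omega/2 .
\]
The Frobenius norm of $F-I$ is at most $1/4$, so the operator norm of $F^{-1}$ is at most $4/3$. The divergence is therefore $2\E\|F^{-1}U\|_2^2\le\frac89T\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $a_t=\sqrt\omega\,\pi_t/\|\pi\|_2$. We use four pairs of models, each indexed by $\varsigma=\pm1$. The first three have $\nu=0$. The divergences below refer to the full sample.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item The models of Lemma~\ref{l4} in the random walk design, with $\omega=\min(\delta,1/T)/8$. The divergence is zero.
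\item If $T\le N$, the models of Lemma~\ref{l4} in the stable design, with $\omega=(NT)^{-1/2}/8$. The divergence is at most $NT\omega^2=1/64$.
\item The stable design with $\omega=1/(16N)$, $\beta_0=(0,\varsigma,1)'$, $\mu=0$ and $\varepsilon_t=e_t$. The divergence is $2N\omega=1/8$.
\item The stable design with $\omega=0$, $\beta_0=(0,0,1)'$, $\mu=0$, $\varepsilon_t=e_t$ and $\nu=\varsigma/(4\sqrt N)$. The divergence is $1/8$.
\end{enumerate}

All these models lie in $\mathcal P_\delta$. Assumption~\ref{a1} holds because past errors are functions of $(\overline Y_{t-1},\overline V_t,\mu)$. The identities in Assumption~\ref{a3} hold with $S_t=D_t$. Each dictionary coordinate has second moment at most $2$ and is a polynomial of degree at most two in a Gaussian vector. Any such polynomial $g$ satisfies $\E g^4\le81(\E g^2)^2$, by Gaussian hypercontractivity. With the Cauchy--Schwarz inequality, this gives the moment conditions of Assumptions~\ref{a2} and~\ref{a3} for an absolute constant $\kappa\ge1$. For Assumption~\ref{a4}, note that
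\[
\Var(h'd(V_t))=h_1^2\Var(X_t)+\Var\{(h_2a_t+h_3C)D_t\}.
\]
The last term is the same in the first and last $m$ periods. The variance of $X_t$ is constant in the stable design, and it grows by at most $\omega\le\delta$ in (i). Finally, $\tau_i$ is normal with variance one and mean in $[-1,1]$, so Assumption~\ref{a5} holds.

By Pinsker's inequality, the two laws in each pair are within $1/4$ in total variation. Any guess of $\varsigma$ is therefore wrong with probability at least $3/8$ under one of them. In (i)--(iii),
\[
\overline\theta_\pi=\frac1N\sum_iC_i+\varsigma\sqrt\omega\,\|\pi\|_2,\qquad
\theta_\pi=\varsigma\sqrt\omega\,\|\pi\|_2 .
\]
The $C_i$ are observed, so an error below $\sqrt\omega\|\pi\|_2$ for either target reveals $\varsigma$. In (iv), an error below $1/(4\sqrt N)$ for $\theta_\pi=\nu$ reveals $\varsigma$. Both bounds follow by choosing the applicable pair with the largest separation. When $T>N$, pair (ii) is not needed, since $(NT)^{-1/4}\le N^{-1/2}$.

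For the last statement, use $a_t=\sqrt{\omega/T}$ for all $t$ in (ii)--(iv). Then $V_t$ is strictly stationary, and the verification above is unchanged. For equal weights, the separation in (ii) and (iii) is $\sqrt{\omega/T}\ge\sqrt{\omega/3}\,\|\pi\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th4}}

Here $\|\cdot\|=\|\cdot\|_2$ and $\theta=\theta_{0t}(s)$. We omit the indices $i,t$ and write $A'$ for the adjoint of $A$. Define
\[
A_jh=\widehat\Cov_j(b,h'\Delta d),\qquad \zeta_j=\widehat\Cov_j(b,\Delta\varepsilon),\qquad A=\E A_j,\qquad f=\E f_j .
\]
The triples $(A_j,\zeta_j,f_j)$ are i.i.d., and $\E\zeta_j=0$. The sample covariance of two variables $\xi$ and $\chi$ is the average of $(\xi_i-\xi_k)(\chi_i-\chi_k)/2$ over pairs $i\ne k$. Jensen's inequality and Assumption~\ref{a6} therefore give
\begin{equation}\label{ops}
\begin{gathered}
\max(\E\|A_jh\|^2,\E\|A_j'h\|^2)\le8\kappa^2\|h\|_P^2,\qquad \E(h'\zeta_j)^2\le\sigma^2\Var(h'b),\\
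h'Ah\ge\varrho\|h\|_P^2,\qquad |f'h|\le\sqrt{\mathcal I}\,\|h\|_P,\qquad \|h\|_P^2\le5\kappa^2\|h\|^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{l5}
Let $(W_k,y_k)$ be i.i.d. and independent of $v_0$, with $W_k$ distributed as $A_1$ or as $A_1'$. Suppose that $v_0$ and $y_k$ are square-integrable, and that $|h'\E y_k|\le\epsilon\|h\|_P$ for all $h$. If $v_k=(I-cW_k)v_{k-1}+cy_k$, then
\[
\E\|v_n\|^2+\frac{c\varrho}2\sum_{k=0}^{n-1}\E\|v_k\|_P^2\le\E\|v_0\|^2+2cn\Big(\frac{\epsilon^2}\varrho+c\,\E\|y_1\|^2\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{ops}, the conditional mean of $\|v_k\|^2-\|v_{k-1}\|^2$ given $v_{k-1}=v$ is at most
\[
2c\epsilon\|v\|_P-2c\varrho\|v\|_P^2+16c^2\kappa^2\|v\|_P^2+2c^2\E\|y_1\|^2 .
\]
Use $16c\kappa^2\le\varrho$ and $2\epsilon\|v\|_P\le\varrho\|v\|_P^2/2+2\epsilon^2/\varrho$, and sum over $k$.
\end{proof}

\begin{lemma}\label{l6}
Let $g_0=\beta_0$ and $g_j=(I-cA_j)g_{j-1}$. Then $n^{-1/2}\sum_{j\le n}f_j'g_{j-1}\to0$ in $L_2$.
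\end{lemma}
\begin{proof}
Lemma~\ref{l5} with $y_k=0$ gives $\E\|g_j\|^2\le\|\beta_0\|^2$ and $\sum_{j\ge0}\E\|g_j\|_P^2<\infty$. The partial sums of a square-summable sequence are $o(\sqrt n)$. By \eqref{ops} and Minkowski's inequality, $n^{-1/2}\sum_jf'g_{j-1}\to0$ in $L_2$.

The remaining sum $\sum_j(f_j-f)'g_{j-1}$ is a martingale. Its variance is at most $\sum_j\E\,\mathcal D(g_{j-1})$, where $\mathcal D(h)=\E(h'\dot d)^2$ for nonrandom $h$. It is therefore enough to show that, for each $\epsilon>0$, there is $C_\epsilon$ such that
\[
\mathcal D(h)\le\epsilon\|h\|^2+C_\epsilon\|h\|_P^2\quad\text{for all }h .
\]
If this fails, there are unit vectors $h_k$ with $\mathcal D(h_k)\ge\epsilon$ and $\|h_k\|_P\to0$. A subsequence converges weakly to some $h$. By bounded convergence, $\mathcal D(h)\ge\epsilon$ and $\|h\|_P=0$, so $h'\Delta d$ is almost surely constant.

Now condition as in Assumption~\ref{a6}(iii). Then $D_{i,t-s}$ lies almost surely in one level set of the differentiable function $h'd$. The isolated points of this set are countable and have probability zero. At its other points the derivative vanishes. Thus $\mathcal D(h)=0$, a contradiction.
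\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Step 1: the representer.}
Assumption~\ref{a6}(iv) implies $\varrho\|h\|_P\le\Var(h'b)^{1/2}\le\|h\|_P$. The completion of $\ell_2$ under $\|\cdot\|_P$, modulo null vectors, can therefore be identified with the closure in the theorem. On this Hilbert space, the form $(v,h)\mapsto v'Ah$ is bounded and coercive, and $h\mapsto f'h$ is bounded. The Lax--Milgram theorem gives a unique $\alpha_0$.

For $\epsilon>0$, choose $\rho\in\ell_2$ with $\Var(\rho'b-\alpha_0)\le\epsilon^2$, and put $\overline y=f-A'\rho$. Then
\begin{equation}\label{approx}
|h'\overline y|=|\Cov(\alpha_0-\rho'b,h'\Delta d)|\le\epsilon\|h\|_P,\qquad \|\overline y\|^2\le5\kappa^2\epsilon^2 .
\end{equation}

\emph{Step 2: a martingale representation.}
Let $e_j=\widehat\beta_j-\beta_0+g_j$. Then $e_0=0$ and $e_j=(I-cA_j)e_{j-1}+c\zeta_j$. Define $u_n=0$ and, going backward, $u_{j-1}=(I-cA_j')u_j+cf_j$. We have
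\[
u_j'e_j-u_{j-1}'e_{j-1}=c\,(u_j'\zeta_j-f_j'e_{j-1}).
\]
The left side sums to zero, so
\[
n\big(\widehat\theta_{0t}(s)-\theta\big)=\sum_{j=1}^n(f_j'\beta_0-\theta+u_j'\zeta_j)-\sum_{j=1}^nf_j'g_{j-1}.
\]
By Lemma~\ref{l6}, the last sum is $o(\sqrt n)$ in $L_2$. Reversing the order of the groups shows that the first sum has the law of $\Sigma_n=\sum_{k\le n}\phi_k(a_{k-1})$, where
\[
\phi_k(a)=f_k'\beta_0-\theta+a'\zeta_k,\qquad a_0=0,\qquad a_k=\Pi_ka_{k-1}+cf_k,\qquad \Pi_k=I-cA_k' .
\]
The sequence $\Sigma_n$ is a martingale.

\emph{Step 3: normality.}
Extend the i.i.d. sequence of groups to all integers $k$. Let $y_k=f_k-A_k'\rho$, which has mean $\overline y$. Since $a_k-\rho=\Pi_k(a_{k-1}-\rho)+cy_k$, we can write
\[
a_k=\rho+v_k+\sum_{p=0}^{k-1}\xi_{kp},\qquad \xi_{kp}=c\,\Pi_k\cdots\Pi_{k-p+1}(y_{k-p}-\overline y),
\]
where $v_0=-\rho$, $v_k=\Pi_kv_{k-1}+c\overline y$, and an empty product is the identity. Below, $C$ denotes constants that do not depend on $\epsilon$.

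Lemma~\ref{l5} and \eqref{approx} give $\limsup_nn^{-1}\sum_{k<n}\E\|v_k\|_P^2\le C\epsilon^2$. Applied with no forcing term and initial value $c(y_0-\overline y)$, the same lemma gives $\sum_{p\ge0}\E\|\xi_{kp}\|_P^2<\infty$. For $p<p'$, condition on the groups after $k-p'$. This fixes $\xi_{kp}$, while $\xi_{kp'}$ has conditional mean zero. Hence the $\xi_{kp}$, $p\ge0$, are orthogonal for the seminorm $(\E\|\cdot\|_P^2)^{1/2}$. For a sufficiently large $p_\epsilon$, the stationary sequence $\widetilde a_k=\rho+\sum_{p<p_\epsilon}\xi_{kp}$ therefore satisfies
\[
\limsup_n\frac1n\sum_{k<n}\E\|a_k-\widetilde a_k\|_P^2\le C\epsilon^2 .
\]

Let $\widetilde\Sigma_n=\sum_{k\le n}\phi_k(\widetilde a_{k-1})$. Martingale orthogonality and \eqref{ops} give
\[
\limsup_nn^{-1}\E(\Sigma_n-\widetilde\Sigma_n)^2\le C\epsilon^2 .
\]
The terms of $\widetilde\Sigma_n$ are stationary, ergodic, square-integrable martingale differences, with standard deviation $\sigma_\epsilon$, say. By the central limit theorem for such sequences \citep{bill}, $n^{-1/2}\widetilde\Sigma_n\dto N(0,\sigma_\epsilon^2)$. The last display implies $|\sigma_\epsilon-\sigma_{\epsilon'}|\le C(\epsilon+\epsilon')$, so $\sigma_\epsilon$ has a limit $\sigma_0$ as $\epsilon\to0$. Letting $\epsilon\to0$, we conclude that
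\[
n^{-1/2}\Sigma_n\dto N(0,\sigma_0^2),\qquad n^{-1}\E\Sigma_n^2\to\sigma_0^2 .
\]
This proves asymptotic normality with $\Psi_{c,B}=B\sigma_0^2$, together with convergence of the second moment.

\emph{Step 4: the variance estimator.}
By Step 3, the variables $GB(\widehat\theta^{(g)}-\theta)^2$ are uniformly integrable, and their mean tends to $\Psi_{c,B}$. They are i.i.d. across $g$, so their average converges in probability to $\Psi_{c,B}$. Since $\sqrt G(\widehat\theta_{0t}(s)-\theta)\pto0$, we may replace $\theta$ by $\widehat\theta_{0t}(s)$ in this average.

\emph{Step 5: the limit as $c\to0$.}
Apply Lemma~\ref{l5} to $a_k-\rho$. With \eqref{ops}, this gives
\[
\big|\sigma_0-\{\E\phi_1(\rho)^2\}^{1/2}\big|\le2\sigma\big(\epsilon^2/\varrho^2+c\,\E\|y_1\|^2/\varrho\big)^{1/2}.
\]
Let $c\to0$ and then $\epsilon\to0$. We find that $\sigma_0^2$ tends to the variance of
\[
f_1'\beta_0+\widehat\Cov_1(\alpha_0,\Delta\varepsilon)
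=\frac1B\sum_{i\le B}\{\dot\gamma_0(V_{it})+\alpha_0(Z_{it})\Delta\varepsilon_{it}\}
-\frac{\sum_{i\ne k}\alpha_0(Z_{it})\Delta\varepsilon_{kt}}{B(B-1)} .
\]
We have $\E\alpha_0=\E\Delta\varepsilon=\E[\alpha_0\Delta\varepsilon]=0$. Hence the two terms on the right are uncorrelated, and the second has variance $\E[\alpha_0^2]\,\E[(\Delta\varepsilon)^2]/\{B(B-1)\}$. Multiplying by $B$ gives the stated limit.
\end{proof}
\end{appendices}

\end{document}
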